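# A Short Proof of the Existence of Solutions to All-Rolling Multi-Rigid-Body Contact Problems with Coulomb Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Trinkle proved that the instantaneous dynamic equations of a system of 3-dimensional rigid bodies with Coulomb friction are solvable if every contact is rolling and the data satisfy a feasibility-type condition. We give a short proof of this theorem under the same condition, with exact friction cones, arbitrary friction coefficients, and no rank assumption. The only nonelementary tool is Brouwer's theorem, applied to an explicit map on a product of intervals and disks. Under the same condition, the argument also yields a solution whose contact forces are bounded linearly by the constant vector of the problem. Small changes give the corresponding results for friction pyramids and, under a similar condition, the feasibility of a relaxed model with sliding contacts.

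**Key Words.** Rigid-body contact problem, Coulomb friction, complementarity, existence of solutions, Brouwer's fixed-point theorem.

## 1 Introduction

A robot that grasps or assembles parts needs a model that predicts how bodies in contact respond to applied forces. The usual model treats the bodies as rigid and imposes Coulomb's law at the contacts. When a contact is sliding, its equations can be inconsistent [3, 11], so it is important to know when a solution is guaranteed.

The basic result is due to Pang and Trinkle [14, Theorem 5]. Suppose that all contacts are *rolling*, meaning that their relative velocities vanish at the current instant. Then a solution exists, provided that a certain linear function is nonnegative on the self-equilibrated forces in the friction cone. Their proof treats the positive definite case by the theory of quasi-variational inequalities [5] and reaches the general case by perturbing the matrix. Existence theory for wider classes of discrete frictional problems was later developed in [10, 13]; see also [7]. Acary, Cadoux, Lemaréchal, and Malick [1] obtained an existence result from a fixed point of a map defined by a parametric convex program, a formulation that continues to underlie numerical work [16]. Their hypothesis is more restrictive than that of [14], as we illustrate in Section 6.

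Our aim is to prove the full theorem of [14] directly. We place an upper bound on the normal forces. Brouwer's theorem then gives forces that obey the friction law exactly, but may allow penetration where the bound is attained (Lemma 1). A sign argument shows that for some finite bound there is no penetration (Theorem 1). These two steps are the entire proof.

Several of the devices have precedents. Solving a truncated problem and enlarging the truncation is standard for variational inequalities [9]. The friction disks are truncated in [14], and Halm and Posa [8] bound the normal impulses in a linear complementarity model of impact. The description of friction by a multiplier in the unit ball is classical [6]. Fixed-point forms of the contact laws are commonly built from projections [2]; our map is modeled instead on the one used by Nash for equilibria of games [12]. Most importantly, the idea of comparing the signs of a limiting force direction with those of the approximating accelerations is taken from the last part of the proof in [14].

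## 2 The Contact Model

We recall the model of [14] in condensed notation. There are $n_c$ contacts. Contact $i$ has a friction coefficient $\mu_i\ge 0$, an unknown force $(c_{in},c_{it},c_{io})$, and an unknown relative acceleration $(a_{in},a_{it},a_{io})$. The subscript $n$ marks the normal direction, and $t,o$ mark two orthogonal tangential directions. We collect these triples in vectors $c,a\in R^{3n_c}$ and write $\hat c_i\equiv(c_{it},c_{io})$ and $\hat a_i\equiv(a_{it},a_{io})$ for the tangential parts. All norms are Euclidean.

The dynamic and kinematic equations are

$$My=Gc+f,\qquad a=G^Ty+\tilde b, \tag{1}$$

where $y$ is the unknown generalized acceleration, $M$ is the symmetric positive definite inertia matrix, and $G,f,\tilde b$ are given. For the object and manipulator of [14], up to the ordering of the contact coordinates,

$$y=\begin{bmatrix}\ddot q\\-\ddot\theta\end{bmatrix},\quad 
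M=\begin{bmatrix}M_{\rm obj}&0\\0&M_{\rm man}\end{bmatrix},\quad 
G=\begin{bmatrix}W_n&W_t&W_o\\J_n^T&J_t^T&J_o^T\end{bmatrix},$$

$$f=\begin{bmatrix}g_{\rm obj}+h_{\rm obj}\\ g_{\rm man}+h_{\rm man}-\tau\end{bmatrix},\qquad 
\tilde b=\dot G^T\begin{bmatrix}\dot q\\-\dot\theta\end{bmatrix}.$$

These particular expressions will not be needed.

The *all-rolling problem* asks for $(y,c,a)$ satisfying (1) and, at every contact $i$,

$$c_{in}\ge0,\qquad \|\hat c_i\|\le\mu_ic_{in}, \tag{2}$$

$$a_{in}\ge0,\qquad c_{in}a_{in}=0, \tag{3}$$

$$\mu_ic_{in}\,\hat a_i+\|\hat a_i\|\,\hat c_i=0. \tag{4}$$

The vectors $c$ that satisfy (2) for all $i$ form the *friction cone* $\mathcal F$. Eliminating $y$ reduces (1) to

$$a=Ac+b, \tag{5}$$

where $A\equiv G^TM^{-1}G$ is symmetric positive semidefinite and $b\equiv\tilde b+G^TM^{-1}f$. The problem is therefore to solve (2)–(5) for $(c,a)$.

### The feasibility-type condition

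Assumption (35) of [14] states that $\tilde b^Td\ge0$ for all $d\in\mathcal F$ with $Gd=0$. The matrices $A$ and $G$ have the same null space, and $b^Td=\tilde b^Td$ on that space. Hence the assumption is equivalent to

$$b^Td\ge0\quad\text{for all } d\in\mathcal F\text{ with }Ad=0. \tag{6}$$

## 3 A Fixed-Point Formulation

We use Brouwer's theorem [4] in its usual form: *a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.*

Define the compact set

$$\mathcal P\equiv\{p\in\mathcal F:\ p_{in}\le1\text{ for all }i\}.$$

The forces in $\mathcal F$ with normal components at most $\rho$ are the vectors $\rho p$ with $p\in\mathcal P$. The following lemma requires no assumption on $A$ or $b$.

**Lemma 1** *For every $\rho>0$ there is a $p\in\mathcal P$ such that $c\equiv\rho p$ and $a\equiv Ac+b$ satisfy the friction law (4), together with*

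$$a_{in}>0\ \Rightarrow\ p_{in}=0,\qquad a_{in}<0\ \Rightarrow\ p_{in}=1,\qquad i=1,\dots,n_c, \tag{7}$$

$$p_ja_j\le0\quad\text{for each of the }3n_c\text{ coordinates } j. \tag{8}$$

**Proof.** Let $D$ be the closed unit disk in $R^2$ and let $X\equiv([0,1]\times D)^{n_c}$. A point $(x_i,u_i)_{i=1}^{n_c}$ of $X$ determines a vector $p\in\mathcal P$ by

$$p_{in}\equiv x_i,\qquad \hat p_i\equiv\mu_ix_iu_i,$$

and hence determines $c=\rho p$ and $a=Ac+b$. Consider the continuous map

$$x_i\mapsto\frac{x_i+\max(0,-a_{in})}{1+|a_{in}|},\qquad 
u_i\mapsto\frac{u_i-\hat a_i}{1+\|\hat a_i\|}. \tag{9}$$

The first numerator lies between $0$ and $1+|a_{in}|$, and the second has norm at most $1+\|\hat a_i\|$. Thus (9) maps $X$ into itself and has a fixed point. Clearing denominators at this point gives

$$|a_{in}|\,x_i=\max(0,-a_{in}),\qquad \hat a_i+\|\hat a_i\|\,u_i=0.$$

The first equation gives (7), and hence $p_{in}a_{in}\le0$. The second, multiplied by $\mu_ic_{in}$, is (4). It also gives $p_{ik}a_{ik}=-\mu_ix_i\|\hat a_i\|u_{ik}^2\le0$ for $k=t,o$, which completes (8). Q.E.D.

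The pair $(c,a)$ in Lemma 1 satisfies (2), (4), and (5). If every $a_{in}$ is nonnegative, then (3) follows from (7), and the pair solves the all-rolling problem.

## 4 Existence in the All-Rolling Case

We now show that a suitable bound $\rho$ makes all normal accelerations nonnegative. The result is Theorem 5 of [14].

**Theorem 1** *If $A$ is symmetric positive semidefinite and (6) holds, then the all-rolling problem (2)–(5) has a solution.*

**Proof.** For $\nu=1,2,\dots$, Lemma 1 with $\rho=\nu$ provides $p^\nu\in\mathcal P$ and

$$a^\nu=\nu Ap^\nu+b.$$

There are finitely many sign patterns, and $\mathcal P$ is compact. We may therefore restrict $\nu$ to an infinite set $N$ along which each coordinate of $a^\nu$ has a constant sign (positive, negative, or zero) and $p^\nu$ converges to some $d\in\mathcal P$. Because the signs are constant, (8) gives $p_j^{\nu'}a_j^\nu\le0$ for all $\nu,\nu'\in N$. Letting $\nu'\to\infty$, we obtain

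$$d_ja_j^\nu\le0\quad\text{for all } j\text{ and all }\nu\in N. \tag{10}$$

Sum (10) over $j$, divide by $\nu$, and let $\nu\to\infty$. This gives $d^TAd\le0$, so $Ad=0$ because $A$ is symmetric positive semidefinite. By symmetry and (6),

$$\sum_jd_ja_j^\nu=\nu(Ad)^Tp^\nu+d^Tb=d^Tb\ge0.$$

Hence every product in (10) is zero.

If some $a_{in}^\nu$ were negative, it would be negative throughout $N$. Then (7) would give $p_{in}^\nu=1$ throughout $N$, so that $d_{in}=1$ and $d_{in}a_{in}^\nu\ne0$, a contradiction. Thus all normal accelerations are nonnegative, and $(\nu p^\nu,a^\nu)$ is a solution for every $\nu\in N$. Q.E.D.

In particular, a solution exists when $\tilde b$ lies in the column space of $A$, and so whenever the system is at rest. This is Corollary 1 of [14].

### A bound on the contact forces

The preceding proof allows $b$ to vary with $\nu$. This leads to a uniform estimate, even though the solution set may be unbounded.

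**Theorem 2** *Let $A$ be symmetric positive semidefinite. There is a constant $\kappa$, depending only on $A$ and the friction coefficients, such that for every $b$ satisfying (6), problem (2)–(5) has a solution with $c_{in}\le\kappa\|b\|$ for all $i$.*

**Proof.** For $b=0$, take $c=0$. Conditions (2)–(6) are preserved when $(a,b,c)$ is multiplied by a positive scalar, so it suffices to treat $\|b\|=1$.

Suppose that no $\kappa$ works. Then for each positive integer $\nu$ there is a unit vector $b^\nu$ satisfying (6) for which no solution has all its normal forces at most $\nu$. Apply Lemma 1 with $b=b^\nu$ and $\rho=\nu$ to obtain $p^\nu$ and $a^\nu=\nu Ap^\nu+b^\nu$. Choose $N$ and $d$ as in the proof of Theorem 1, so that (10) holds.

Since $b^\nu/\nu\to0$, we again get $Ad=0$. Therefore $d^Ta^\nu=d^Tb^\nu\ge0$, and every product in (10) vanishes. As before, for $\nu\in N$ the pair $(\nu p^\nu,a^\nu)$ solves the problem with constant vector $b^\nu$. Its normal forces are at most $\nu$, contrary to the choice of $b^\nu$. Q.E.D.

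### The friction pyramid law

In the pyramid model of [14], conditions (2) and (4) are replaced by

$$c_{in}\ge0,\qquad\max(|c_{it}|,|c_{io}|)\le\mu_ic_{in}, \tag{11}$$

$$\mu_ic_{in}|a_{ik}|+a_{ik}c_{ik}=0,\qquad k=t,o. \tag{12}$$

The next result contains Theorem 6 of [14].

**Theorem 3** *Theorems 1 and 2 remain valid with (11) and (12) in place of (2) and (4), provided that the cone $\mathcal F$ in (6) is defined by (11).*

**Proof.** Define $\mathcal P$ from the new cone. In the proof of Lemma 1, take $D=[-1,1]^2$ and replace the second part of (9) by

$$u_{ik}\mapsto\frac{u_{ik}-a_{ik}}{1+|a_{ik}|},\qquad k=t,o.$$

This is again a continuous map of $X$ into itself. At a fixed point, $a_{ik}+|a_{ik}|u_{ik}=0$. Multiplying by $\mu_ic_{in}\operatorname{sign}(a_{ik})$ gives (12), which in turn gives $p_{ik}a_{ik}\le0$. The normal components are treated as before, so Lemma 1 holds with (12) in place of (4). The proofs of Theorems 1 and 2 now apply unchanged. Q.E.D.

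## 5 Sliding Contacts under a Relaxed Law

Suppose that the contacts in a set $\mathcal S$ are sliding, with given tangential velocities $\hat v_i$. Since the exact Coulomb model may then be unsolvable, the relaxed model of [14] replaces the sliding law by the requirement that friction produce no energy:

$$\hat v_i^T\hat c_i\le0,\qquad i\in\mathcal S. \tag{13}$$

Theorem 1 permits zero friction coefficients, so it yields the feasibility result for this model [14, Proposition 3].

**Proposition 1** *Let $A$ be symmetric positive semidefinite and let $\mathcal F$ be defined by (2). Suppose that $b^Td\ge0$ whenever $d\in\mathcal F$, $Ad=0$, and $\hat v_i^T\hat d_i\le0$ for all $i\in\mathcal S$. Then some pair $(c,a)$ satisfies (2), (3), (5), and (13), and satisfies (4) for all $i\notin\mathcal S$.*

**Proof.** Replace $\mu_i$ by zero for $i\in\mathcal S$. Every vector $d$ in the resulting cone belongs to $\mathcal F$ and has $\hat d_i=0$ for $i\in\mathcal S$, so (6) holds for this cone. Theorem 1 gives a solution of the modified all-rolling problem. It has $\hat c_i=0$ for $i\in\mathcal S$ and therefore meets all the stated conditions. Q.E.D.

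## 6 Concluding Remarks

We have derived the existence theorem of Pang and Trinkle from the explicit map (9) and one subsequence argument. The original proof solves an inner linear complementarity problem for the normal forces, and establishes continuity and monotonicity of the resulting map, the former by Robinson's theorem [15]. It also needs the continuity of a set-valued map, the existence theory of [5], and the Karush-Kuhn-Tucker conditions, before passing from $A+\varepsilon I$ to $A$. None of these steps occurs here.

Two choices account for the saving. The variables $(x_i,u_i)$ range over a fixed set, and the friction law is a multiple of the fixed-point equation for $u_i$. In addition, bounding the normal forces leaves (4) and (5) exact, so that only the sign of $a_{in}$ has to be examined.

The approach of [1] also rests on a fixed-point theorem, but its map is defined through a second-order cone program whose dependence on a parameter must be analyzed. In our notation, it requires at least that $G^Ty+\tilde b$ belong to the dual cone $\mathcal F^*$ for some $y$. This implies (6), because $\tilde b^Td=(G^Ty+\tilde b)^Td$ when $Gd=0$. The converse fails. Take one contact with

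$$\mu_1=1,\quad M=1,\quad G=[\,1\ \ {-1}\ \ 0\,],\quad f=-1,\quad \tilde b=(0,0,1).$$

The vectors $d\in\mathcal F$ with $Gd=0$ are the nonnegative multiples of $(1,1,0)$, so (6) holds. However, $G^Ty+\tilde b=(y,-y,1)$ never belongs to $\mathcal F^*=\mathcal F$. Theorem 1 covers this example, and one solution is $y=0$, $c=(1,0,-1)$, $a=(0,0,1)$.

Our argument gives neither an algorithm nor an explicit value of $\kappa$. An estimate of $\kappa$ in terms of the contact geometry would be useful in computation, since it would identify in advance a bounded region that contains a solution.

## References

[1] V. Acary, F. Cadoux, C. Lemaréchal, and J. Malick, "A formulation of the linear discrete Coulomb friction problem via convex optimization", *Zeitschrift für Angewandte Mathematik und Mechanik* 91 (2011) 155-175.

[2] P. Alart and A. Curnier, "A mixed formulation for frictional contact problems prone to Newton like solution methods", *Computer Methods in Applied Mechanics and Engineering* 92 (1991) 353-375.

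[3] D. Baraff, "Issues in computing contact forces for non-penetrating rigid bodies", *Algorithmica* 10 (1993) 292-352.

[4] L.E.J. Brouwer, "Über Abbildung von Mannigfaltigkeiten", *Mathematische Annalen* 71 (1912) 97-115.

[5] D. Chan and J.S. Pang, "The generalized quasi-variational inequality problem", *Mathematics of Operations Research* 7 (1982) 211-222.

[6] G. Duvaut and J.L. Lions, *Inequalities in Mechanics and Physics*, Springer, Berlin (1976).

[7] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York (2003).

[8] M. Halm and M. Posa, "Set-valued rigid body dynamics for simultaneous, inelastic, frictional impacts", arXiv:2103.15714 (2021).

[9] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Mathematica* 115 (1966) 271-310.

[10] A. Klarbring and J.S. Pang, "Existence of solutions to discrete semicoercive frictional contact problems", *SIAM Journal on Optimization* 8 (1998) 414-442.

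[11] P. Lötstedt, "Coulomb friction in two-dimensional rigid body systems", *Zeitschrift für Angewandte Mathematik und Mechanik* 61 (1981) 605-615.

[12] J. Nash, "Non-cooperative games", *Annals of Mathematics* 54 (1951) 286-295.

[13] J.S. Pang and D.E. Stewart, "A unified approach to discrete frictional contact problems", *International Journal of Engineering Science* 37 (1999) 1747-1768.

[14] J.S. Pang and J.C. Trinkle, "Complementarity formulations and existence of solutions of dynamic multi-rigid-body contact problems with Coulomb friction", *Mathematical Programming* 73 (1996) 199-226. Result and equation numbers refer to the revised manuscript of April 1995.

[15] S.M. Robinson, "Some continuity properties of polyhedral multifunctions", *Mathematical Programming Study* 14 (1981) 206-214.

[16] H. Song, Y. Fan, U.M. Ascher, and D.K. Pai, "A splitting architecture for exact reduced Coulomb friction", arXiv:2607.19599 (2026).
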